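# A Short Proof of the Distortion Guarantees of Prediction-Powered Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online conformal compression controls the distortion of every individual source sequence, with zero delay and in the presence of packet erasures. Zecchin, Ganesan, Durisi, Popovski, and Simeone established this property by a busy-period analysis for deterministic erasures, by Chernoff and union bounds for memoryless erasures, and by Markov-chain concentration for Gilbert–Elliott erasures. In this paper, we derive all of these guarantees from one elementary inequality, which compares the distortion queue at the two ends of a window of fixed length. The channel enters only through the number of erasures in that window, or through its conditional mean. The algorithms are unchanged, and the bounds improve. The deterministic guarantee holds under a weaker hypothesis and with a smaller constant, and the excess distortion over Gilbert–Elliott channels drops from order $\sqrt{\log T/T}$ to order $1/T$.

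## I. Introduction

### A. Context and Motivation

A transmitter and a receiver that share a predictor can save bits by occasionally replacing an unlikely symbol with a likely one. The schemes of Zecchin et al. [1], which extend [2], regulate this replacement online so that the average distortion meets a target $D$. Distortion caused by the channel is recorded in a queue, and is repaid later by lowering the target.

The central result is [1, Theorem 3]. It states that, if the erasure sequence has a sufficiently small envelope, the average distortion over $T$ slots is at most $D+C/T$, with an explicit constant $C$, for every source and every admissible predictor. Theorems 1 and 2 of [1] are the error-free versions, and Theorems 4 and 5 are the stochastic versions. We give a short proof of the central result that also yields the other four.

### B. Related Work

Guarantees for *online conformal prediction* are usually obtained by telescoping the update and bounding its parameter [3], [4]. Reference [1] uses this method to reduce distortion control to a bound on the queue. We keep that reduction, reprove it in a few lines, and claim no novelty for it.

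Most of the analysis in [1] concerns the queue, and we know of no other proof of its erasure-channel theorems. For deterministic channels, it bounds the duration of busy periods through the *minimum envelope process* of Chang [5]. For memoryless channels, it sums Chernoff bounds over all suffixes of the erasure sequence. For Gilbert–Elliott channels, it first builds a high-probability envelope from a change of initial distribution [6], a Hoeffding inequality for Markov chains [7], and union bounds over window positions and lengths. It then repeats the memoryless analysis.

We instead compare the queue with its own value $n$ slots earlier. This *multi-step drift* device is known. Lekeufack et al. [8] apply it to the parameter of a conformal controller. Yu, Neely, and Wei [9, Lemma 5] combine it with Hajek's exponential-moment method [10], and Mou and Maguluri [11] use it for queues with Markovian arrivals. Our Proposition 2 is a simple instance of the method of [9], [10], applied to a Lindley recursion [12]. Exponential tails for Markov-fed queues are also classical [13]. None of these results is assumed below.

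### C. Contributions

Our contribution is to show that one window length suffices for the whole analysis of [1].

- We prove a window inequality for the queue, from which Theorems 1–3 of [1] follow by an immediate induction. No bound on busy periods is needed, and the window term in the bound shrinks by the factor $(D-\epsilon)/D_{\max}$.
- We reduce Theorems 4 and 5 of [1] to computing the mean number of erasures in one window. This removes the union bounds over windows and both imported Markov-chain inequalities. For a fixed channel and confidence level, the excess distortion is $O(1/T)$ in both cases.

Section II fixes the model. Section III recalls the schemes and states the guarantees, and Section IV concludes. The proofs are in the Appendix, where parts A and B form the complete proof of the central result.

## II. System Model

An arbitrary sequence $X_1,X_2,\dots$ from a finite alphabet $\mathcal X$ is sent at one packet per symbol. In slot $t$, both terminals hold a predictive distribution $\hat p_t$ on $\mathcal X$, which may depend on past reconstructions. We write $E_t=1$ if the packet is erased and $E_t=0$ otherwise, and set $E^t=(E_1,\dots,E_t)$. The receiver outputs $\hat X_t$ and feeds $E_t$ back to the transmitter.

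Given a function $d:\mathcal X\times\mathcal X\to[0,D_{\max}]$ with $d(x,x)=0$, the average distortion is
$$
\bar D_T=\frac1T\sum_{t=1}^T d(X_t,\hat X_t).
$$
The design parameters are a step size $\eta>0$, an initial value $\lambda_0>0$, and levels $0<\epsilon\le D\le D_{\max}$. Throughout, $x^+=\max\{x,0\}$ and
$$
c=D-\epsilon,\qquad \rho=c/D_{\max}\in[0,1].
$$
For an integer window length $n\ge1$, the number of erasures in the window ending at $t$ is
$$
N_t=E_{t-n+1}+\dots+E_t,
$$
where $E_j=0$ for $j\le0$.

## III. Online Conformal Compression over Erasure Channels

### A. Channel-Adaptive Schemes

Both schemes of [1] are driven by a parameter $s_t=\lambda_t^+$, and both decode an erased packet as a mode of $\hat p_t$. Each specifies an encoder loss $\ell_t$ and a channel charge $w_t$.

*Sparse compression (CA-OCSC)* uses $d(x,x')=\mathbf 1\{x\ne x'\}$ and $D_{\max}=1$. The encoder describes $X_t$ losslessly if $\hat p_t(X_t)\ge s_t$, and sends an outage flag otherwise. Here
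$$
\ell_t=(1-E_t)\mathbf 1\{\hat p_t(X_t)<s_t\},\qquad w_t=E_t .
$$
For this scheme we also allow $\epsilon=0$.

*Rate-distortion compression (CA-OCRDC)* losslessly describes a symbol
$$
\tilde X_t\in\arg\min_{x\in\mathcal X}\{-\log\hat p_t(x)+s_t\,d(X_t,x)\}, \tag{1}
$$
so that $\hat X_t=\tilde X_t$ when $E_t=0$. Here
$$
\ell_t=d(X_t,\tilde X_t),\qquad w_t=d(X_t,\hat X_t)-\ell_t .
$$

For both schemes, the definitions give
$$
d(X_t,\hat X_t)\le \ell_t+w_t,\qquad \ell_t\le D_{\max},\qquad w_t\le D_{\max}E_t. \tag{2}
$$
Starting from $\lambda_1=\lambda_0$ and $Q_t=0$ for $t\le0$, the doubly-adaptive update is
$$
v_t=\min\{c,Q_{t-1}\},\qquad Q_t=Q_{t-1}+w_t-v_t, \tag{3}
$$
$$
\lambda_{t+1}=\lambda_t\mp\eta(\ell_t+v_t-D), \tag{4}
$$
with the minus sign for CA-OCSC and the plus sign for CA-OCRDC. In the notation of [1], $w_t=\tilde\delta^{\rm ch}_t$ and $v_t=\delta_t^{\rm tgt}$. Without erasures, $Q_t=v_t=0$, and the schemes reduce to their error-free versions OCSC and OCRDC.

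### B. Theoretical Guarantees

We make the same assumption on the predictor as [1], and keep it in force from now on.

**Assumption 1.** For CA-OCRDC, there is $L<\infty$ such that $-\log\hat p_t(x)<L$ for all $t$ and $x$. For CA-OCSC, the predictor is unrestricted.

As in [1], define
$$
K=\begin{cases}\lambda_0+\eta(1-\epsilon),&\text{for CA-OCSC},\\ L/\epsilon-\lambda_0+\eta(D_{\max}-\epsilon),&\text{for CA-OCRDC}.\end{cases}
$$
Our bounds have $K^+$ where those of [1] have $K$. The proofs in [1] tacitly assume $K\ge0$, in which case the two agree. Some such convention is necessary: for CA-OCRDC, a bound written with $K$ becomes negative as $\lambda_0\to\infty$.

**Proposition 1.** *For either scheme, all source, predictor, and erasure sequences, and all $T,t,n\ge1$,*
$$
\bar D_T\le D+\frac{K^+}{\eta T}+\frac{Q_T}{T}, \tag{5}
$$
$$
Q_t\le\max\big\{\,c+(D_{\max}-c)N_t,\ \ Q_{t-n}+D_{\max}(N_t-\rho n)\,\big\}. \tag{6}
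$$

The proof is in Appendix A.

Inequality (5) is the reduction of [1, Proposition 1]. The window inequality (6) expresses a dichotomy. Either the queue was paid off during the last $n$ slots, so that only recent erasures matter, or it was served at the full rate $c$ in all of them.

### C. Deterministic Erasure Channels

**Theorem 1.** *Suppose that, for some $n\ge1$, we have $N_t\le\rho n$ for all $t\le T$. Then, for either scheme and all source and predictor sequences,*
$$
\bar D_T\le D+\frac{K^+}{\eta T}+\frac{\rho\, n\,(D_{\max}-D+\epsilon)+D-\epsilon}{T}. \tag{7}
$$

The proof is in Appendix B. To compare Theorem 1 with [1], we recall the channel condition used there.

**Definition 1.** A nonnegative sequence $\{z_t\}$ satisfies the *envelope condition* with parameters $(A,\psi)$ if $A<\rho$, $\psi(\tau)/\tau\to0$, and
$$
\sup_{k\ge1}\sum_{t=k}^{k+\tau}z_t<A\tau+\psi(\tau)\qquad\text{for all }\tau\ge1 .
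$$

Theorem 3 of [1] assumes this condition for $\{E_t\}$. With $\tau_{\max}=\min\{\tau\ge1:\psi(\tau)/\tau\le\rho-A\}$, its conclusion is
$$
\bar D_T\le D+\frac{K^+}{\eta T}+\frac{\tau_{\max}(D_{\max}-D+\epsilon)+D-\epsilon}{T}. \tag{8}
$$
For $n=\tau_{\max}$, the envelope condition gives $N_t<An+\psi(n)\le\rho n$. Hence (7) applies, and it implies (8) because $\rho\le1$.

For an error-free channel, take $\epsilon=D$. Then $N_t=\rho=0$ and the last term of (7) vanishes. What remains is Theorems 1 and 2 of [1], with their constants.

### D. Time-varying Erasure Channels

For random erasures, it is enough to control $N_t$ in conditional mean. In all statements below, $\delta\in(0,1)$, and the event of probability at least $1-\delta$ depends only on the erasures. On that event, the bound holds for both schemes and all source and predictor sequences simultaneously.

**Proposition 2.** *Let $0<\alpha<\rho$, and suppose that $\mathbb E[N_t\mid E^{t-n}]\le\alpha n$ for $n\le t\le T$. Set $m=1$ if the erasures are independent, and $m=n$ otherwise. Then, with probability at least $1-\delta$,*
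$$
\bar D_T\le D+\frac{K^+}{\eta T}+\frac{D_{\max}}{T}\Big(n+C\,m\log\frac2\delta\Big), \tag{9}
$$
*where $C$ depends only on $\alpha$ and $\rho$.*

The proof is in Appendix C. We first apply the proposition to independent erasures $E_t\sim\mathrm{Bern}(e_t)$.

**Theorem 2.** *Let $\{e_t\}$ satisfy the envelope condition, and fix an integer $n\ge1$ with $\psi(n)\le(\rho-A)n/2$. Then, with probability at least $1-\delta$,*
$$
\bar D_T\le D+\frac{K^+}{\eta T}+\frac{D_{\max}}{T}\Big(n+C\log\frac2\delta\Big), \tag{10}
$$
*where $C$ depends only on $A$ and $\rho$. If $\psi$ is nonnegative and nondecreasing, then $n$ in (10) may be replaced by $1+2\psi(T)/(\rho-A)$. In either case, $\limsup_{T\to\infty}\bar D_T\le D$ almost surely.*

The proof is in Appendix D.

The remainder in [1, Theorem 4] is $O\big(D_{\max}(\psi(T)+\log(1/\delta))/T\big)$. Its derivation treats $\psi$ as nondecreasing and absorbs a term of order $1/T$. The second form of Theorem 2 recovers this remainder with constants independent of $\psi$. The first form shows that $\psi(T)$ can be replaced by a number independent of $T$.

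### E. Gilbert–Elliott Erasure Channels

Let $\{Z_t\}$ be a Markov chain on $\{\mathrm B,\mathrm G\}$ that leaves $\mathrm B$ with probability $a$ and leaves $\mathrm G$ with probability $b$, where $a+b>0$. Given the chain, the erasures are independent, with probabilities $e_t=e_{Z_t}\in\{e_{\rm B},e_{\rm G}\}$. The stationary erasure probability is $\bar e=(be_{\rm B}+ae_{\rm G})/(a+b)$.

**Theorem 3.** *If $\bar e<\rho$, then, for any initial distribution, with probability at least $1-\delta$,*
$$
\bar D_T\le D+\frac{K^+}{\eta T}+\frac{C\,D_{\max}}{(a+b)\,T}\log\frac2\delta, \tag{11}
$$
*where $C$ depends only on $\bar e$ and $\rho$. Moreover, $\limsup_{T\to\infty}\bar D_T\le D$ almost surely.*

The proof is in Appendix E.

The remainder in [1, Theorem 5] is
$$
O\left(D_{\max}\sqrt{\frac{1+\gamma}{(1-\gamma)T}\log\frac{4\pi^2T^{5/2}}{\pi_{\min}\delta}}+\frac{D_{\max}}T\log\frac1\delta\right), \tag{12}
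$$
where $\pi_{\min}$ is the smaller stationary probability and $\gamma=1-|1-a-b|<1$. For every fixed channel, (11) implies (12) and improves its decay to $1/T$.

Nothing is lost in the dependence on the channel memory. Since $\bar D_T\le D_{\max}$, a remainder $D_{\max}u$ can always be replaced by $D_{\max}\min\{1,u\}\le D_{\max}\sqrt u$. Also, $1/(a+b)\le(1+\gamma')/(1-\gamma')$ whenever $\gamma'=|1-a-b|<1$. Thus (11) gives (12) with $\gamma'$ in place of $\gamma$, and with a constant depending only on $\bar e$ and $\rho$. This is the appropriate uniform comparison, because the parameter in the Hoeffding inequality [7] behind (12) is the eigenvalue modulus $\gamma'$ rather than the gap $\gamma$.

## IV. Conclusion

We have derived the five distortion theorems of [1] from the usual conformal telescoping step and a single window inequality. A channel is tolerable as soon as, at one time scale, its erasure fraction is at most $(D-\epsilon)/D_{\max}$, or is bounded away from this level from below in conditional mean. A guarantee for a new channel model therefore requires only a first-moment calculation.

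## Appendix: Proofs

### A. Proof of Proposition 1

**Inequality (5).** Let $P_t=\sum_{j=1}^t(\ell_j+v_j-D)$. By (2)–(4),
$$
T(\bar D_T-D)\le P_T+Q_T,\qquad \lambda_t=\lambda_0\mp\eta P_{t-1},\qquad P_t-P_{t-1}\le\ell_t-\epsilon .
$$
Thus $P$ can increase only in a slot with $\ell_t>\epsilon$. Consider such a slot.

- For CA-OCSC, $s_t>\hat p_t(X_t)\ge0$. Hence $\lambda_t>0$, that is, $\eta P_{t-1}<\lambda_0$.
- For CA-OCRDC, comparing $\tilde X_t$ with $X_t$ in (1) gives $s_t\ell_t\le-\log\hat p_t(X_t)<L$. Hence $\lambda_t<L/\epsilon$, that is, $\eta P_{t-1}<L/\epsilon-\lambda_0$.

The increase is at most $D_{\max}-\epsilon$, so in both cases $\eta P_t\le K$. Since $P_0=0$, it follows that $P_T\le K^+/\eta$.

**Inequality (6).** By (3), $Q_j=\max\{Q_{j-1},c\}+w_j-c$ for $j\ge1$. Let $k$ be the last time in $\{0,\dots,t-1\}$ with $Q_k\le c$, which exists because $Q_0=0$. Then
$$
Q_i=c+\sum_{j=k+1}^i(w_j-c)\qquad\text{for }k<i\le t .
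$$
If $k\ge t-n$, then $w_j-c\le(D_{\max}-c)E_j$ gives $Q_t\le c+(D_{\max}-c)N_t$. If $k<t-n$, then subtracting the identity for $i=t-n$ from that for $i=t$ gives $Q_t-Q_{t-n}\le D_{\max}N_t-nc=D_{\max}(N_t-\rho n)$. ∎

### B. Proof of Theorem 1

Let $R=c+(D_{\max}-c)\rho n\ge0$. Since $N_t\le\rho n$, inequality (6) gives $Q_t\le\max\{R,Q_{t-n}\}$ for $1\le t\le T$. As $Q_t=0$ for $t\le0$, induction yields $Q_T\le R$. Substituting in (5) gives (7). ∎

### C. Proof of Proposition 2

Set $U_t=0$ for $t<n$ and $U_t=(U_{t-n}+N_t-\rho n)^+$ for $t\ge n$, so that $U_t$ is a function of $E^t$. The first entry of the maximum in (6) is at most $nD_{\max}$, and so is the second when $t<n$. Induction therefore gives
$$
Q_t\le D_{\max}(n+U_t). \tag{13}
$$

Let $\theta=\log(\rho/\alpha)$ and $r=\exp(\rho-\alpha-\rho\theta)$, with natural logarithms. Then $(e^\theta-1)\alpha=\rho-\alpha$, and $r<1$ because $\theta>1-\alpha/\rho$. For a random variable $Y\in[0,1]$, convexity gives
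$$
\mathbb E\,e^{\theta Y}\le1+(e^\theta-1)\mathbb EY\le\exp\big((e^\theta-1)\mathbb EY\big).
$$
For dependent erasures, apply this to $Y=N_t/n$, conditionally on $E^{t-n}$. For independent erasures, apply it to each $E_j$ in the window and multiply. With $\beta=\theta/m$, both cases give
$$
\mathbb E\big[e^{\beta(N_t-\rho n)}\mid E^{t-n}\big]\le r^{n/m}\le r\qquad\text{for }n\le t\le T .
$$
Since $e^{x^+}\le1+e^x$, for these $t$ we obtain
$$
\mathbb E\,e^{\beta U_t}\le1+r\,\mathbb E\,e^{\beta U_{t-n}} .
$$
By induction, $\mathbb E\,e^{\beta U_T}\le1/(1-r)$. Markov's inequality now shows that, with probability at least $1-\delta$,
$$
U_T\le\frac m\theta\log\frac1{(1-r)\delta}\le C\,m\log\frac2\delta,\qquad C=\frac1\theta\log_2\frac2{1-r}.
$$
Combining this with (13) and (5) gives (9). ∎

### D. Proof of Theorem 2

Dividing the envelope condition by $\tau$ and letting $\tau\to\infty$ shows that $A\ge0$. Hence $\alpha=(A+\rho)/2$ lies in $(0,\rho)$. An integer $n$ as in the statement exists because $\psi$ is sublinear. For $t\ge n$,
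$$
\mathbb E[N_t\mid E^{t-n}]=\sum_{j=t-n+1}^te_j<An+\psi(n)\le\alpha n .
$$
Proposition 2 with $m=1$ gives (10). Keeping $n$ fixed and taking $\delta=T^{-2}$ for $T\ge2$, the Borel–Cantelli lemma gives the almost sure claim.

If $\psi$ is nonnegative and nondecreasing, take instead $n=1+\lfloor2\psi(T)/(\rho-A)\rfloor$. When $n\le T$, we have $\psi(n)\le\psi(T)\le(\rho-A)n/2$, so the same calculation applies. When $n>T$, the hypothesis of Proposition 2 is vacuous. ∎

### E. Proof of Theorem 3

Let $\mu=1-a-b\in[-1,1)$. Checking the two states gives $\mathbb E[e_{t+1}-\bar e\mid Z_t]=\mu(e_t-\bar e)$. By the Markov property, for every $k\ge0$,
$$
\mathbb E[N_{k+n}\mid E^k,Z_{k+1}]=n\bar e+(e_{k+1}-\bar e)\frac{1-\mu^n}{a+b}\le n\bar e+\frac2{a+b}.
$$
Averaging over $Z_{k+1}$ given $E^k$ shows that the hypothesis of Proposition 2 holds with
$$
\alpha=\frac{\bar e+\rho}2,\qquad n=\left\lceil\frac4{(a+b)(\rho-\bar e)}\right\rceil\le\frac6{(a+b)(\rho-\bar e)} .
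$$
Since $m\le n$ and $\log(2/\delta)\ge\log2$, inequality (9) gives (11). The almost sure claim again follows from the choice $\delta=T^{-2}$ and the Borel–Cantelli lemma. ∎
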